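# A limit on posterior concentration for probit stick-breaking and other transformations of stationary Gaussian fields

Claude

*Autonomous unpublished manuscript*

**Summary.** Many priors for collections of distributions apply a fixed transformation, at each location, to independent stationary Gaussian fields. Suppose that the fields are Matérn on $\mathbb R^d$ with smoothness $\nu$, that $\kappa=\nu+d/2>1$, and that the ranges are bounded if $\nu\ge1$. Suppose also that the truth varies in a continuously differentiable way near some location. We prove that its $L^1$ neighborhood of small radius $\delta$ has prior probability at most $\exp(-c\delta^{-d/\kappa})$, whatever the transformation and however many fields it uses. Consequently, no fixed prior of this kind contracts faster than $n^{-\kappa/(2\kappa+d)}$ in root Kullback–Leibler divergence along the full sequence of sample sizes. For regular kernels and finite mixture truths with smooth positive weights, a finite probit stick-breaking process with a suitable hyperprior on its variance has exactly this Hellinger rate. In the same setting with fixed hyperparameters, the infinite process attains the optimal prior mass exponent, while truncations at $n^{o(1)}$ components have polynomially larger cumulative predictive risk.

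**Keywords:** Nonparametric Bayes; Stick-breaking Prior; Matérn Field; Small Ball Probability; Posterior Contraction; Truncation

## 1. Introduction

Gaussian fields are a standard source of dependence in Bayesian nonparametric models. They drive the atoms of spatial Dirichlet processes (Gelfand et al., 2005) and, through copulas, the weights and atoms of dependent Dirichlet processes (MacEachern, 1999). In the probit stick-breaking process (PSBP) of Rodriguez & Dunson (2011), an observation at location $s$ has density

$$f_s=\sum_{l=1}^L w_l(s)\,k(\cdot|\theta_l),\qquad w_l=u_l\prod_{i<l}(1-u_i),\qquad u_l=\Phi(\alpha_l),\tag{1}$$

where the $\alpha_l$ are independent Gaussian fields, the atoms $\theta_l$ are drawn from $G_0$, and $u_L=1$ when $L<\infty$. Rodriguez & Dunson stress the flexibility of this construction. They prove that $f_s$ inherits the continuity of the fields and that, for a single distribution, the truncation error decays exponentially in $L$. Posterior consistency for models of this type was established by Pati et al. (2013).

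It is natural to ask how much more could be gained by changing the link, letting the atoms vary, or replacing stick-breaking by some other use of the same fields. The closest lower bounds concern priors that are Gaussian given their hyperparameters. Castillo (2008) treats a fixed Gaussian prior. Szabó et al. (2013) and Rousseau & Szabó (2017) show that learning the scale of a one-dimensional Gaussian series prior of regularity $\nu$ gives adaptation up to smoothness $\nu+1/2$, and no further. For compositions of Gaussian fields, upper bounds are available (Bachoc & Lagnoux, 2021; Finocchio & Schmidt-Hieber, 2023). We know of no lower bound that allows an arbitrary nonlinear function of infinitely many fields.

This paper proves such a bound. The saturation found for rescaled Gaussian priors cannot be removed by any measurable pointwise transformation. We then show, for finite mixture truths, that the PSBP already reaches the resulting limit on prior mass. With fixed hyperparameters it does so only by using very many components, so a truncation that is negligible under the prior can change the exponent of the predictive risk.

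Section 2 defines the class of priors and states the lower bound. Section 3 gives the matching results for the PSBP. Section 4 contains illustrations, and Section 5 discusses what remains open. Proofs are in the appendices.

## 2. Pointwise priors for collections of distributions

Let $S=[0,1]^d$. Fix $\nu>0$ and put

$$\kappa=\nu+d/2,\qquad \epsilon_n=n^{-\kappa/(2\kappa+d)}.$$

We assume throughout that $\kappa>1$, which is automatic when $d\ge2$. The letters $c$ and $C$ denote positive constants that may change from line to line.

We consider measurable, centered, stationary Gaussian fields on $\mathbb R^d$ with covariance $\int e^{i\omega\cdot s}g(\omega)\,d\omega$, where the spectral density $g$ is positive and satisfies

$$\frac1A\le\frac{g(\omega)}{g(\omega')}\le A\left(\frac{\omega_0+|\omega'|}{\omega_0+|\omega|}\right)^{2\kappa}\qquad\text{for }0<|\omega|\le|\omega'|.\tag{2}$$

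Here $\omega_0=0$ if $\nu<1$ and $\omega_0=1$ otherwise. A Matérn field with smoothness $\nu'\le\nu$ and range $\rho$ has $g\propto(\rho^{-2}+|\omega|^2)^{-\nu'-d/2}$. If $\nu<1$, it satisfies (2) with $A=1$ for every range and variance. If $\nu\ge1$, the constant $A$ depends on an upper bound for $\rho$.

We call a prior $\Pi$ *pointwise* if

$$f_s=F(X(s)),\qquad X(s)=(X_1(s),X_2(s),\dots),$$

where, conditionally on an arbitrary hyperparameter, $F$ is a fixed measurable map from $\mathbb R^{\mathbb N}$ to densities, and the $X_l$ are independent fields satisfying (2) with a common nonrandom $A$. The map $F$ need not be continuous, and the fields need not be identically distributed.

Taking the atoms as part of the hyperparameter shows that (1) is pointwise whenever its centered fields satisfy (2). So are its variants with other links or with atoms driven by such fields. The same is true of deep Gaussian processes whose first layer consists of such fields.

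We observe independent pairs $(s_i,y_i)$, $i\le n$, denoted by $\mathbf y$, with $s_i$ uniform on $S$ and $y_i\sim f^0_{s_i}$. We say that $f^0$ *varies smoothly somewhere* if, for some set $B$, the function $q_0(s)=\int_Bf^0_s$ is continuously differentiable with nonzero gradient near an interior point of $S$.

Write $\|f-f^0\|_1$, $H(f)$ and $K(f)$ for the $L^1$ distance, the Hellinger distance and the Kullback–Leibler divergence $\mathrm{KL}(f^0\|f)$ between the joint densities of $(s,y)$. Then $\|f-f^0\|_1\le2H(f)\le2K(f)^{1/2}$.

### 2.1. Prior concentration

The first result limits how well any function of the fields can tell nearby locations apart. Its proof is in Appendix A.

**THEOREM 1.** *Let $X_1,X_2,\dots$ be independent fields satisfying (2), let $\psi:S\times\mathbb R^{\mathbb N}\to[0,1]$ be measurable, and let $h\in\mathbb R^d$ with $0<|h|\le1$. Then, for all $t>0$,*

$$\Pr\left(\int_S\{\psi(s,X(s))-\psi(s,X(s+h))\}\,ds\ge t\right)\le\exp\left(-ct^2|h|^{-d/\kappa}\right),$$

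*where $c$ depends only on $d$, $\nu$ and $A$.*

This is similar in spirit to the bounds of Carne (1985) and Lyons & Zheng (1988), which show that a reversible Markov process rarely moves steadily in one direction. Here there is no Markov property to use.

If $f$ is within $\delta$ of a smoothly varying truth, then $X(s)$ distinguishes most pairs of locations a multiple of $\delta$ apart in a fixed direction, within a small cube. This leads to the main lower bound, proved in Appendix B.

**THEOREM 2.** *Suppose that $f^0$ varies smoothly somewhere. There are $c,\delta_0>0$, depending only on $f^0$, $d$, $\nu$ and $A$, such that every pointwise prior satisfies*

$$\Pi(\|f-f^0\|_1\le\delta)\le\exp(-c\delta^{-d/\kappa}),\qquad 0<\delta\le\delta_0.$$

The bound holds even if $F$ is designed with knowledge of $f^0$ and $\delta$.

### 2.2. Posterior concentration

Let $p(\mathbf y)$ be the marginal density of the data under $\Pi$, and let $p^0(\mathbf y)$ be the true density. The *cumulative predictive risk*

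$$R_n=\mathsf E_0\log\{p^0(\mathbf y)/p(\mathbf y)\}$$

is the sum of the Kullback–Leibler risks of the first $n$ predictive densities.

**COROLLARY 1.** *Let $\Pi$ be pointwise and let $f^0$ vary smoothly somewhere.*

*(a) For every $n$ and $\delta\le\delta_0$,*

$$\mathsf E_0\Pi(\|f-f^0\|_1\le\delta\mid\mathbf y)\le C(R_n+1)\,\delta^{d/\kappa}.$$

*(b) If $\Pi$ does not depend on $n$, then for every $\zeta_n=o(\epsilon_n)$,*

$$\liminf_{n\to\infty}\mathsf E_0\Pi(K(f)\le\zeta_n^2\mid\mathbf y)=0.$$

Thus no fixed pointwise prior improves on the minimax rate for smoothness $\nu+d/2$, even at an analytic truth. If $f^0/f$ is uniformly bounded under the prior, then $K\le CH^2$, and (b) also holds for Hellinger balls.

## 3. Dependent probit stick-breaking processes with latent Matérn fields

In this section the prior is (1) with $\alpha_l=\mu+\sigma X_l$. The mean $\mu$ is fixed, and the $X_l$ are independent Matérn fields with smoothness $\nu$, unit variance and a common fixed range. We make two further assumptions.

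* The atoms lie in a compact box $\Theta$, on which $G_0$ has a density bounded away from zero, and $\mathrm{KL}\{k(\cdot|\theta)\|k(\cdot|\theta')\}\le C|\theta-\theta'|^2$.
* The truth is $f^0_s=\sum_{j=1}^J\pi_j(s)k(\cdot|\theta_j^0)$, where $\theta^0_j\in\Theta$ and the $\pi_j$ are positive and infinitely differentiable on $S$. It is not constant in $s$.

The first assumption covers normal, Poisson and binomial kernels with parameters kept away from degenerate values. The second implies that $f^0$ varies smoothly somewhere.

### 3.1. Finite processes with a random variance

**THEOREM 3.** *Under the assumptions of this section, fix $J\le L<\infty$. Give $\sigma$ a prior on a bounded interval $(0,\bar\sigma]$ whose density is bounded below by a positive multiple of a power of $\sigma$. Then*

$$-\log\Pi(K(f)\le\delta^2)\asymp\delta^{-d/\kappa}\qquad\text{as }\delta\to0,$$

*and, for every $M_n\to\infty$,*

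$$\mathsf E_0\Pi(\epsilon_n/M_n\le H(f)\le M_n\epsilon_n\mid\mathbf y)\to1.$$

The proof is in Appendix C. It shows that Theorem 2 is sharp up to the constant $c$. Taking a binomial kernel, for which $K$ and $H^2$ are comparable, shows that the rate in Corollary 1(b) is sharp as well.

### 3.2. The infinite process and its truncations

Now fix $\sigma$, and write $p^L$ for the marginal density with $L$ components. Theorem 1 of Rodriguez & Dunson (2011), which builds on Ishwaran & James (2001), makes the total variation distance between $p^L$ and $p^\infty$ vanish once $L$ is a large multiple of $\log n$. The same argument applies with covariates (Rigon & Durante, 2021). That comparison averages over the prior, and the situation at a fixed truth is different.

**THEOREM 4.** *Under the assumptions of this section, fix $\sigma>0$.*

*(a) If $L=\infty$, then*

$$-\log\Pi(K(f)\le\delta^2)=\delta^{-d/\kappa+o(1)},\qquad R_n\le n^{d/(2\nu+2d)+o(1)}.$$

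*(b) If $J\le L=L_n=n^{o(1)}$, then $R_n=n^{d/(2\nu+d)+o(1)}$. Moreover, under the true distribution,*

$$\log\frac{p^\infty(\mathbf y)}{p^{L_n}(\mathbf y)}=n^{d/(2\nu+d)+o_P(1)}.$$

Part (a) is proved in Appendix D and part (b) in Appendix C. The truth needs only $J$ components, yet the Bayes factor overwhelmingly favors the infinite process. In our construction the extra components have nearly equal atoms and small weights, and the roughness of their fields averages out. By Theorem 2, no other pointwise use of these fields gives a better prior mass exponent.

## 4. Illustrations

### 4.1. Spatial counts

For bird counts, Rodriguez & Dunson use a Poisson kernel, exponential covariances in the plane, and $L=50$. Here $d=2$, $\nu=1/2$ and $\kappa=3/2$. Consider uniform locations on a square and constant sampling effort.

At any truth that varies smoothly somewhere, Corollary 1 excludes contraction faster than $n^{-3/10}$ in root Kullback–Leibler divergence. Since $\nu<1$, this holds for all hyperpriors on the means, variances and ranges, including component-specific ones. By comparison, a positive, twice continuously differentiable Poisson intensity can be estimated at rate $n^{-1/3}$.

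In the setting of Theorem 4 with $J\le50$, the cumulative predictive risk is $n^{2/3+o(1)}$ for $L=50$ and at most $n^{2/5+o(1)}$ for $L=\infty$.

### 4.2. Nonstationary fields and discontinuous truths

Stationarity cannot be dropped from Theorem 2. If the $X_l$ are independent Brownian motions, then $m^{-1}\sum_{l\le m}X_l(s)^2\to s$. A suitable $F$ therefore recovers the location and reproduces any prescribed $f^0$.

Nor is it enough for $f^0$ to be nonconstant. Let $d=1$ and let $X$ be Matérn with $\nu>1$ and correlation function $\gamma$. Let $F$ select one of two densities according to the sign of $X(s)$, and let the truth switch between them at $s=1/2$.

Write $X=X(1/2)\gamma(\cdot-1/2)+\tilde X$, where $\tilde X$ is independent of $X(1/2)$. The paths are continuously differentiable and $3(s-1/2)$ lies in the Cameron–Martin space of $\tilde X$, so $\inf_S\tilde X'>2$ with positive probability. If also $|X(1/2)|\le\delta/2$, with $\delta$ small, then the only zero of $X$ in $S$ is within $\delta/2$ of $1/2$. Hence $\Pi(\|f-f^0\|_1\le\delta)\ge c\delta$.

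## 5. Discussion

Within the class of pointwise priors, the concentration exponent of the PSBP cannot be improved by redesigning its weights or atoms. Improvement requires leaving the class, for instance through smoother fields or explicit dependence on location.

The results have three limitations. First, Corollary 1(b) concerns the posterior of a fixed prior along a subsequence. It does not bound the risk of point estimators, and in Gaussian sequence models scalings chosen as functions of $n$ can do better (Knapik et al., 2011). Second, for $L=\infty$ we prove upper bounds on predictive risk, but not on the contraction rate of the posterior itself. Third, we have assumed $\kappa>1$. When $d=1$ and $\nu=1/2$, the sum in (5) below contributes a logarithm, and the same proof gives $\exp\{-c/(\delta\log(1/\delta))\}$ in Theorem 2.

## A. Proof of Theorem 1

For a random variable $Z$, let $[Z]$ be the least $b\ge0$ such that $\mathsf Ee^{tZ}\le e^{t^2b^2/2}$ for all real $t$. Hölder's inequality gives $[Z+Z']\le[Z]+[Z']$. By Jensen's inequality, a common bound for a family of variables also holds for any average of them. A deterministic bound that holds conditionally also holds unconditionally.

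We use the following case of Theorem 1(i) of Chen et al. (2015), a form of the Brascamp–Lieb inequality. If $Y_1,\dots,Y_m$ are jointly Gaussian standard normal vectors whose joint covariance matrix has norm at most $p$, then for nonnegative measurable $\xi_i$,

$$\mathsf E\prod_i\xi_i(Y_i)\le\prod_i\{\mathsf E\xi_i(Y_i)^p\}^{1/p}.$$

Decoupling inequalities of this kind for stationary processes go back to Klein et al. (1982).

**LEMMA 1.** *Let $Y$ be a stationary vector Gaussian field with $Y(s)\sim\mathsf N(0,I)$, and let $0<\ell\le1$. Suppose that its covariance matrix on each finite subset of $\ell\mathbb Z^d$ has norm at most $p$. If $[\xi(s,Y(0))]\le b$ for all $s$, then*

$$\left[\int_S\xi(s,Y(s))\,ds\right]\le b\,\{p(2\ell)^d\}^{1/2}.$$

*Proof.* The integral is the average over $z\in[0,\ell)^d$ of the sums $\ell^d\sum\xi(s,Y(s))$, taken over $s\in S\cap(z+\ell\mathbb Z^d)$. Each sum has at most $(2/\ell)^d$ terms. By the cited inequality, its log moment generating function at $t$ is at most $(2/\ell)^dp^{-1}(pt\ell^d)^2b^2/2$. ∎

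For a scalar field with spectral density $g$, Parseval's identity bounds the covariance norm on $\ell\mathbb Z^d$ by

$$\sup_\omega\,(2\pi/\ell)^d\sum_{z\in\mathbb Z^d}g(\omega+2\pi z/\ell).\tag{3}$$

Also, (2) implies that $g(\omega)\asymp g(\omega')$ whenever $|\omega|\le|\omega'|\le2|\omega|$. The *part* of a field in a symmetric set of frequencies means the field whose spectral density is $g$ restricted to that set. Parts in disjoint sets are independent.

**LEMMA 2.** *Let $\Omega\ge1$, and let $V$ consist of the parts in $\{|\omega|>\Omega\}$ of finitely many independent fields satisfying (2). For measurable $\xi$ with values in $[0,1]$,*

$$\left[\int_S\{\xi(s,V(s))-\mathsf E\xi(s,V(s))\}\,ds\right]\le C\Omega^{-d/2},$$

*where $C$ does not depend on the number of fields.*

*Proof.* Scale each coordinate of $V$ to have variance one. For $|\omega|>\Omega$, the set $\{\omega':|\omega'-\omega|<\Omega,\ |\omega'|\ge|\omega|\}$ contains a half ball, and $g(\omega)\le Cg(\omega')$ on it. Thus $\Omega^dg(\omega)$ is at most $C$ times the integral of $g$ over this set.

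For distinct points of a translate of $2\pi\Omega\mathbb Z^d$, these sets are disjoint subsets of $\{|\omega'|>\Omega\}$. So (3), applied to a coordinate of $V$ with $\ell=1/\Omega$, is at most $C$. The coordinates are independent, so the same bound holds for $V$. Apply Lemma 1, with $b=1/2$ by Hoeffding's lemma. ∎

*Proof of Theorem 1.* Call the integral $D$. It suffices to show that $[D]\le C|h|^{d/(2\kappa)}$.

We may assume that $\psi$ involves finitely many fields. Indeed, replace $\psi(s,X(0))$ by its conditional expectation given the first $m$ coordinates. By stationarity and martingale convergence, the resulting integrals converge to $D$ in $L^1$, and all are bounded by one in absolute value.

Choose $\Omega=2^N$ with $|h|^{-1/\kappa}\le\Omega<2|h|^{-1/\kappa}$. Write

$$X=U+V,\qquad U=U_0+\dots+U_N,$$

where $U_0$ is the part in $\{|\omega|\le1\}$, $U_j$ is the part in $\{2^{j-1}<|\omega|\le2^j\}$, and $V$ is the rest. The $U_j$ have smooth paths. Rescaling the coordinates, and changing $\psi$ accordingly, we may assume that $V(s)\sim\mathsf N(0,I)$.

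Integrating (2) over $\Omega<|\omega'|\le2\Omega$ now gives, for every coordinate,

$$g(\omega)\le C\Omega^{2\nu}(\omega_0+|\omega|)^{-2\kappa},\qquad 0<|\omega|\le\Omega.$$

Let $\dot U_j$ be the derivative of $U_j$ in the direction $h/|h|$. Each coordinate of $\dot U_j(s)$ therefore has variance at most

$$b_j^2=C\,\Omega^{2\nu}\,2^{2j(1-\nu)}.\tag{4}$$

For $j=0$ this uses the integrability of $|\omega|^2(\omega_0+|\omega|)^{-2\kappa}$ at zero, which holds because either $\omega_0=1$ or $\nu<1$.

Put $\bar\psi(s,u)=\mathsf E\psi(s,u+V(0))$. Its gradient in $u$ is $\mathsf E\{\psi(s,u+V(0))V(0)\}$, so $|\nabla\bar\psi|\le1$. Apply Lemma 2 conditionally on $U$, once at $s$ and once at $s+h$. This gives $[D-\bar D]\le C\Omega^{-d/2}$, where

$$\begin{aligned}\bar D&=\int_S\{\bar\psi(s,U(s))-\bar\psi(s,U(s+h))\}\,ds=-|h|\sum_{j=0}^N\int_0^1I_j(t)\,dt,\\ I_j(t)&=\int_S\nabla\bar\psi(s,U(s+th))\cdot\dot U_j(s+th)\,ds.\end{aligned}$$

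Fix $j$ and $t$, and condition on all $U_i$ with $i\ne j$. The integrand of $I_j(t)$ is then a function of $s$ and $(U_j,\dot U_j)(s+th)$. By stationarity, $U_j$ and $\dot U_j$ are independent at any single point. Given $U_j(s+th)$, the integrand is therefore centered normal with variance at most $b_j^2$. Averaging gives $[I_0(t)]\le b_0$.

For $j\ge1$, standardize the coordinates of $(U_j,\dot U_j)$. Since $g$ varies by a bounded factor on the $j$th band, each standardized coordinate has spectral density at most $C2^{-jd}$, supported in $\{|\omega|\le2^j\}$. With $\ell=2^{-j}$, the sum in (3) has at most one nonzero term, so (3) is at most $C$.

The covariance norm of a pair of fields is at most the sum of their norms, and the pairs coming from different $X_l$ are independent. Lemma 1 thus gives $[I_j(t)]\le Cb_j2^{-jd/2}$. By (4),

$$[D]\le C\Omega^{-d/2}+C|h|\,\Omega^\nu\sum_{j=0}^N2^{-j(\kappa-1)}.\tag{5}$$

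The sum is bounded because $\kappa>1$. By the choice of $\Omega$, both terms are at most $C|h|^{d/(2\kappa)}$. ∎

## B. Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Choose a cube $Q$, a signed coordinate vector $e$, and $a,t_0>0$ such that $s+te\in S$ and $\partial_eq_0(s+te)\ge a$ for all $s\in Q$ and $0\le t\le t_0$. Condition on the hyperparameter and put $q(x)=\int_BF(x)$. Set

$$\zeta=8\delta/|Q|,\qquad h=(2\zeta/a)e,\qquad\psi(s,x)=\mathbf 1\{s\in Q,\ q(x)<q_0(s)+\zeta\}.$$

Take $\delta$ small enough that $|h|\le\min(t_0,1)$.

Call $s\in S$ bad if $|q(X(s))-q_0(s)|\ge\zeta$. When $\|f-f^0\|_1\le\delta$, the bad set has measure at most $\delta/\zeta=|Q|/8$. If $s\in Q$ and neither $s$ nor $s+h$ is bad, then $\psi(s,X(s))=1$ and $\psi(s,X(s+h))=0$. Hence $D\ge3|Q|/4-|Q|/4=|Q|/2$. Apply Theorem 1 and integrate over the hyperparameter. ∎

We pass from prior to posterior mass by the principle used in Castillo (2008), here in an entropy form. For probability measures $P,P'$ and an event $\mathcal B$, the data processing inequality gives

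$$P'(\mathcal B)\log\{1/P(\mathcal B)\}\le\mathrm{KL}(P'\|P)+\log2.\tag{6}$$

Put $\phi(t)=-\log\Pi(K(f)\le t^2)$. Restricting the marginal density to $\{K\le t^2\}$ and using Jensen's inequality gives the bound of Barron (1998),

$$R_n\le nt^2+\phi(t).\tag{7}$$

Finally, $\mathsf E_0(p/p^0)\le1$ implies that the negative part of $\log(p^0/p)$ has mean at most one. In particular,

$$\mathsf E_0|\log(p^0/p)|\le R_n+2.\tag{8}$$

*Proof of Corollary 1.* When $R_n<\infty$, apply (6) to the joint laws $P'=p^0(\mathbf y)\Pi(df|\mathbf y)$ and $P=p(\mathbf y)\Pi(df|\mathbf y)$. Their divergence is $R_n$, so

$$\mathsf E_0\Pi(\mathcal B|\mathbf y)\le\frac{R_n+\log2}{-\log\Pi(\mathcal B)}.\tag{9}$$

Theorem 2 now gives (a).

Part (b) is immediate if $\phi(t)=\infty$ for some $t>0$, so suppose that $\phi$ is finite. By Theorem 2, $\phi(t)\ge ct^{-d/\kappa}$ for small $t$. Fix $M>1$. There are $t_i\to0$ with

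$$\phi(t_i/M)\ge M^{d/(2\kappa)}\phi(t_i),$$

since otherwise iteration would give $\phi(t)=O(t^{-d/(2\kappa)})$.

Put $n_i=\lceil\phi(t_i)/t_i^2\rceil$. By (7), eventually $R_{n_i}+\log2\le3\phi(t_i)$. Also $n_i\ge ct_i^{-2-d/\kappa}$, so $t_i\ge c\epsilon_{n_i}$ and eventually $\zeta_{n_i}\le t_i/M$. By (9), the lower limit in (b) is at most $3M^{-d/(2\kappa)}$. Let $M\to\infty$. ∎

## C. Finite PSBP models

Unless $L$ is stated to be fixed, constants in this appendix do not depend on $L$, or on $\sigma$ in a bounded interval.

We use standard facts about a Matérn field $X$ on $S$ (van der Vaart & van Zanten, 2008, 2011). Its Cameron–Martin space $\mathbb H$ is the Sobolev space $W^{\kappa,2}(S)$. The unit ball $\mathbb H_1$ has uniform metric entropy at most $C\tau^{-d/\kappa}$ at radius $\tau$. For $a\in\mathbb H$ and $0<\tau\le1$,

$$-\log\Pr(\|X-a\|_\infty\le\tau)\le\tfrac12\|a\|_{\mathbb H}^2+C\tau^{-d/\nu}.\tag{10}$$

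Consequently, by Borell's inequality, for $N\ge1$ and $\tau=N^{-\nu/d}$ the convex symmetric set

$$\mathcal A_N=C\sqrt N\,\mathbb H_1+\{x:\|x\|_\infty\le\tau\}$$

has probability at least $1-e^{-N}$. It is covered by $e^{CN}$ uniform balls of radius $2\tau$.

### C.1. Lower bounds on prior mass

Assign a type $j(l)\in\{1,\dots,J\}$ to each of the first $M$ components, and let $W_j$ be the total weight of those of type $j$. Suppose that

$$|\theta_l-\theta^0_{j(l)}|\le\delta\ \ (l\le M),\qquad\|W_j-\pi_j\|_\infty\le C\delta,\qquad1-\sum_jW_j\le\delta^2.\tag{11}$$

For small $\delta$, the log-sum inequality and convexity give

$$\begin{aligned}K(f)&\le\int_S\sum_j\pi_j\log\frac{\pi_j}{W_j}+C\delta^2\\&\le\int_S\sum_j\left\{\pi_j-W_j+\frac{(\pi_j-W_j)^2}{W_j}\right\}+C\delta^2\le C\delta^2.\end{aligned}$$

The condition on the atoms has probability at least $e^{-CM\log(1/\delta)}$.

For a positive probability vector $v$, put $\Gamma_j(v)=\Phi^{-1}(v_j/\sum_{i\ge j}v_i)$ for $j<J$. If $J\le L<\infty$, take $M=L$ and $j(l)=\min(l,J)$. The conditions on the weights in (11) then hold whenever $\|\alpha_j-\Gamma_j(\pi)\|_\infty\le\delta$ for all $j<J$. By (10),

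$$-\log\Pi(K\le C\delta^2\mid\sigma)\le C\{\sigma^{-2}+(\sigma/\delta)^{d/\nu}+L\log(1/\delta)\}.\tag{12}$$

### C.2. Upper bounds on prior mass and marginal likelihood

**LEMMA 3.** *For $2\le L<\infty$ and $\delta>0$,*

$$\Pi(\|f-f^0\|_1\le\delta\mid\sigma)\le\exp\left\{1-c\left(\frac{\sigma}{L^3\delta}\right)^{d/\nu}\right\}.$$

*Proof.* Condition on the atoms and put $b_l=\int_Bk(\cdot|\theta_l)$. Define $\Psi_L=b_L$ and $\Psi_l=u_lb_l+(1-u_l)\Psi_{l+1}$. Then $\int_Bf_s=\Psi(\alpha(s))$, where $\Psi=\Psi_1$. With $r_l=\prod_{i\le l}(1-u_i)$,

$$\partial\Psi/\partial\alpha_l=r_{l-1}\Phi'(\alpha_l)(b_l-\Psi_{l+1}).$$

Generate a component label by successive Bernoulli trials with probabilities $u_l$, and consider the martingale of conditional means of the selected $b_l$. Its $l$th increment has mean absolute value $2r_{l-1}u_l(1-u_l)|b_l-\Psi_{l+1}|$. Since $\Phi(1-\Phi)\le2\Phi'$,

$$\min_l|b_l-\Psi|\le\sum_lw_l|b_l-\Psi|\le4\sum_{l<L}|\partial\Psi/\partial\alpha_l|.\tag{13}$$

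Take $Q$ and $a$ from Appendix B, and put $\Delta=a|Q|/(8L)$. Each set $\{s\in Q:|q_0(s)-b_l|<2\Delta\}$ has measure at most $4\Delta/a$. Removing all of them leaves a set $Q'$ of measure at least $|Q|/2$.

Put $\zeta=4\delta/|Q|$ and define $\Omega$ by $\Omega^\nu=c_1\sigma/(L^3\delta)$, with $c_1$ small. The lemma is trivial if $\Omega<1$. Otherwise $\delta\le c_1\sigma/L^3$, so $\zeta\le\Delta$.

If $s\in Q'$ and $|\Psi(\alpha)-q_0(s)|\le\zeta$, then (13) gives $|\partial\Psi/\partial\alpha_l|\ge\Delta/(4L)$ for some $l$. With the other coordinates fixed, $\Psi$ is monotone in $\alpha_l$. The values of $\alpha_l$ satisfying both inequalities therefore have Lebesgue measure at most $8L\zeta/\Delta\le CL^2\delta$.

Split $X=U+V$ at frequency $\Omega$. Given $U$, the variables $\alpha_l(s)$ are independent normals with standard deviation at least $c\sigma\Omega^{-\nu}$. Summing over $l$ gives

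$$\Pr(|\Psi(\alpha(s))-q_0(s)|\le\zeta\mid U)\le CL^3\delta\,\Omega^\nu/\sigma=Cc_1\le1/8.$$

So the measure of $\{s\in Q':|\Psi(\alpha(s))-q_0(s)|\le\zeta\}$ has conditional mean at most $|Q|/8$. When $\|f-f^0\|_1\le\delta$, this measure is at least $|Q|/2-\delta/\zeta=|Q|/4$. By Lemma 2, that has probability at most $e^{-c\Omega^d}$. ∎

Let $\Lambda(f)=\prod_if_{s_i}(y_i)/f^0_{s_i}(y_i)$.

**LEMMA 4.** *Let $2\le L<\infty$, and let $\sigma$ have any prior on $(0,\varsigma]$, with $\varsigma$ bounded. Put $N=(n\varsigma^2)^{d/(2\kappa)}$ and $\eta=(N/n)^{1/2}$, and suppose that $N\ge\log n\ge1$. There are a constant $C_1$ and an event $\mathcal E$ of true probability at least $1-e^{-N}$ such that*

$$\mathsf E_0\,\mathbf 1_{\mathcal E}\int_{H>C_1L\eta}\Lambda\,d\Pi\le Le^{-N}.\tag{14}$$

*If moreover $\sigma\ge\varsigma/2$ under the prior, then*

$$\mathsf E_0\,\mathbf 1_{\mathcal E}\int\Lambda\,d\Pi\le(L+3)\exp(-cL^{-4d/\nu}N).\tag{15}$$

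*Proof.* Note that $\eta=\varsigma N^{-\nu/d}$. Let $\mathcal F$ consist of the models with $\alpha_l\in\mu+\varsigma\mathcal A_N$ for all $l<L$. Then $\Pi(\mathcal F^c)\le(L-1)e^{-N}$.

The component label is a function of independent Bernoulli variables, and $\sqrt\Phi$ and $\sqrt{1-\Phi}$ are Lipschitz. Hence the Hellinger distance between two models is at most

$$C\sqrt L\,\max_l\|\alpha_l-\alpha_l'\|_\infty+C\max_l|\theta_l-\theta_l'|.$$

Since $\log(1/\eta)\le N$, the set $\mathcal F$ is covered by $e^{CLN}$ Hellinger balls of radius $CL\eta$.

A density at Hellinger distance $t$ from $f^0$, together with the ball of radius $t/2$ around it, can be tested against $f^0$ with both errors at most $e^{-cnt^2}$ (Ghosal & van der Vaart, 2017, Appendix D). Use one such test for each covering ball that meets $\{H>C_1L\eta\}$, and let $\mathcal E$ be the event that none rejects. For large $C_1$, both errors of the combined test are at most $e^{-N}$. Fubini's theorem gives (14).

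For (15), add the prior mass of $\{H\le C_1L\eta\}$. By Lemma 3 and the identity $(\varsigma/\eta)^{d/\nu}=N$, this is at most $\exp(1-cL^{-4d/\nu}N)$. ∎

### C.3. Proofs of Theorems 3 and 4(b)

*Proof of Theorem 3.* Here $L$ is fixed. Restrict $\sigma$ to $[\delta^{d/(2\kappa)}/2,\delta^{d/(2\kappa)}]$, an interval whose prior probability is at least a power of $\delta$. Then (12) gives $\phi(\delta)\le C\delta^{-d/\kappa}$, and Theorem 2 gives the reverse inequality.

Since $n\epsilon_n^2=\epsilon_n^{-d/\kappa}$, (7) yields $R_n\le Cn\epsilon_n^2$. Corollary 1(a) then bounds the expected posterior mass of $\{H<\epsilon_n/M_n\}$ by $CM_n^{-d/\kappa}$.

For the upper bound we compare marginal likelihoods across scales, following the strategy of Rousseau & Szabó (2017). Put $\varsigma_i=2^i(n\epsilon_n^2)^{-1/2}$, for which Lemma 4 has $N_i=2^{id/\kappa}n\epsilon_n^2$. Let $i_n\to\infty$ so slowly that $\varsigma_{i_n}\le\bar\sigma$ and $C_1L(N_{i_n}/n)^{1/2}\le M_n\epsilon_n$ for large $n$.

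Apply (14) to the prior conditioned on $\sigma\le\varsigma_{i_n}$. Apply (15) to the prior conditioned on each block $\varsigma_{i-1}<\sigma\le\varsigma_i$, $i>i_n$, of positive mass. Restricted to an event of probability at least $1-\sum_{i\ge i_n}e^{-N_i}$, the integral $\int_{H>M_n\epsilon_n}\Lambda\,d\Pi$ then has expectation at most $Ce^{-cN_{i_n}}$.

By (8), $\log\int\Lambda\,d\Pi=O_P(n\epsilon_n^2)$, which is $o_P(N_{i_n})$. The ratio of the two integrals therefore tends to zero in probability. ∎

*Proof of Theorem 4(b).* Taking $\delta=n^{-\nu/(2\nu+d)}$ in (12) and using (7) gives $R_n\le Cn^{d/(2\nu+d)}$. Conversely, apply (15) with $\varsigma=\sigma$ and use Markov's inequality. With probability tending to one,

$$\log(p^0/p^{L_n})\ge cL_n^{-4d/\nu}\,n^{d/(2\nu+d)}.$$

The negative part of the left side has mean at most one, so $R_n=n^{d/(2\nu+d)+o(1)}$. Together with (8), this also gives $\log(p^0/p^{L_n})=n^{d/(2\nu+d)+o_P(1)}$.

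By part (a), proved next, and (8), the quantity $|\log(p^0/p^\infty)|$ is of smaller polynomial order. Subtracting proves the claim about the Bayes factor. ∎

## D. Prior mass of the infinite PSBP

By Theorem 2 and (7), it suffices to show that $\phi(\delta)\le\delta^{-d/\kappa-o(1)}$. We spend most of the stick on many small components whose errors average out. We then use $J$ further components to correct what remains.

Fix $0<b<1/2$ and nonintegers $0<\beta<\gamma<\nu$. Write $\|\cdot\|_\gamma$ for the Hölder norm on $S$, and put

$$m=\lceil\delta^{-d/\kappa}\rceil,\qquad T=\lceil bm\log m\rceil,\qquad M=JT,\qquad\varrho=(1-1/m)^T\asymp m^{-b}.$$

The symbol $\lambda$ denotes a quantity bounded by a fixed power of $\log m$, and may change from line to line.

Assign types $1,\dots,J$ cyclically, and define the target ratios

$$\bar u_j=\frac{\pi_j}{m-\sum_{i<j}\pi_i}.$$

One round of these ratios gives type $j$ the fraction $\pi_j/m$ of the available stick. After $T$ rounds, type $j$ has total weight $(1-\varrho)\pi_j$.

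### D.1. A change of measure

Split $\sigma X_l=U_l+V_l$ at a frequency $\Omega$ equal to a large power of $\log m$, with $U_l$ the low-frequency part. Let

$$\mathcal C_l=\{\|U_l\|_\gamma\le m^{-3},\ \|V_l\|_\gamma\le1/\log m\}.$$

We claim that $\Pr(\mathcal C_l)\ge e^{-\lambda}$.

For $\gamma<\gamma'<\nu$, Kolmogorov's continuity estimate gives

$$\mathsf E\|V_l\|_\gamma\le C\left\{\int_{|\omega|>\Omega}|\omega|^{2\gamma'}g(\omega)\,d\omega\right\}^{1/2}\le C\Omega^{\gamma'-\nu}.$$

Choose the power so that this is at most $(\log m)^{-2}$. Gaussian concentration then gives $\Pr(\|V_l\|_\gamma>1/\log m)\le m^{-6}$ for large $m$.

The field $U_l$ is entire, and $\partial^iU_l(0)$ has standard deviation at most $\sigma\Omega^{|i|}$ for each multi-index $i$. By the inequality of Šidák (1967), for small $\zeta$,

$$\begin{aligned}\Pr\{|\partial^iU_l(0)|\le\zeta(2\Omega)^{|i|}\text{ for all }i\}&\ge\prod_i\{2\Phi(\zeta2^{|i|}/\sigma)-1\}\\&\ge\exp\{-C\log^{d+1}(1/\zeta)\}.\end{aligned}$$

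On this event, the Taylor series gives $\|U_l\|_\gamma\le C\zeta\Omega^{\gamma+1}e^{2d\Omega}$. This is at most $m^{-3}$ for a choice of $\zeta$ with $\log(1/\zeta)\le\lambda$. The claim follows by independence of $U_l$ and $V_l$.

Let $v_0=\mathsf{Var}\,V_l(s)$, which is at most $C(\log m)^{-4}$, and put $a_j=\sqrt{1+v_0}\,\Phi^{-1}(\bar u_j)$. The probit identity in Appendix A of Rodriguez & Dunson (2011) gives

$$\mathsf E\,\Phi(a_j+V_l)=\bar u_j.$$

The functions $m\bar u_j$ are bounded away from zero and bounded in every Hölder norm. Put $x_m=\Phi^{-1}(1/m)$, so that $|x_m|\asymp\sqrt{\log m}$. Mills' ratio shows that $a_j=x_m+O(1/|x_m|)$, and that the derivatives of $a_j$ of each fixed positive order are bounded. In particular $\|a_j-\mu\|_{\mathbb H}\le\lambda$.

Let $P'$ be the law of $(\alpha_l)_{l\le M}$ obtained by setting $\alpha_l=a_{j(l)}+U_l+V_l$ and conditioning on all the $\mathcal C_l$. These events are symmetric, so the linear term in the Cameron–Martin formula has mean zero. Hence

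$$\mathrm{KL}(P'\|\Pi)\le\sum_{l\le M}\left\{\log\frac1{\Pr(\mathcal C_l)}+\frac{\|a_{j(l)}-\mu\|_{\mathbb H}^2}{2\sigma^2}\right\}\le m\lambda.\tag{16}$$

### D.2. Averaging

Under $P'$ the $u_l$ are independent, and $\alpha_l$ stays within $C/|x_m|$ of $x_m$. On that interval, $\Phi$ and each of its derivatives of fixed order are at most $\lambda/m$ in absolute value. Therefore

$$\|u_l\|_\gamma\le\lambda/m,\qquad\|\mathsf E'u_l-\bar u_{j(l)}\|_\gamma\le\lambda m^{-3}.\tag{17}$$

For the second bound, deleting $U_l$ changes $u_l$ by at most $\lambda m^{-3}$ in Hölder norm. Removing the conditioning on $V_l$ then changes the mean by at most $\lambda m^{-3}$. This follows from the Cauchy–Schwarz inequality, since the excluded event has probability at most $m^{-6}$ and $\mathsf E\|\Phi(a_j+V_l)\|_\gamma^2\le\lambda$.

The remaining stick is $r_l=\exp\{\sum_{i\le l}\log(1-u_i)\}$. For $l\le M$ the exponent is nonpositive and, by (17), has Hölder norm at most $\lambda$. So $\|r_l\|_\gamma\le\lambda$.

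Let $W_j$ be the weight of type $j$ among the first $M$ components. Replacing the target ratios by the actual ones, one at a time, gives

$$W_j-(1-\varrho)\pi_j=\sum_{l\le M}r_{l-1}\,(u_l-\bar u_{j(l)})\,(\mathbf 1\{j(l)=j\}-t_{lj}).\tag{18}$$

Here $t_{lj}$ is the weight that the target ratios in positions $l+1,\dots,M$ give to type $j$, starting from a unit stick. If $T'$ rounds follow the one containing $l$, then

$$t_{lj}=\pi_j\,\frac{\mathbf 1\{j>j(l)\}+(m-1)\{1-(1-1/m)^{T'}\}}{m-\sum_{i\le j(l)}\pi_i}.$$

These functions are deterministic and have uniformly bounded Hölder norms.

Martingale differences in $L^p$, $2\le p<\infty$, satisfy $\mathsf E\|\sum\xi_l\|^2\le C_p\sum\mathsf E\|\xi_l\|^2$ (Pisier, 1975). Choose $p$ and a noninteger $t$ with $\beta+d/p<t<\gamma$. Then $C^\gamma\subset W^{t,p}\subset C^\beta$, and $W^{t,p}$ is isomorphic to a subspace of an $L^p$ space. Thus

$$\mathsf E\Big\|\sum\xi_l\Big\|_\beta^2\le C\sum\mathsf E\|\xi_l\|_\gamma^2.$$

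Apply this to (18) with $\mathsf E'u_l$ in place of $\bar u_{j(l)}$, and bound the difference using (17). We obtain

$$\mathsf E'\|W_j-(1-\varrho)\pi_j\|_\beta\le\lambda m^{-1/2}=o(\varrho).$$

Put $v_j=(\pi_j-W_j)/r_M$, and note that $\sum_j(\pi_j-W_j)=r_M$. By Markov's inequality, with $P'$-probability at least $1/2$,

$$r_M\le2\varrho,\qquad\|v_j-\pi_j\|_\beta\le\tfrac12\min_{i,s}\pi_i(s)\quad\text{for all }j.\tag{19}$$

By (6) and (16), the event (19) has prior probability at least $e^{-m\lambda}$.

### D.3. Correction

Condition on the first $M$ fields, and suppose that (19) holds. Put $\tau=\delta/\varrho\asymp\delta^{1-bd/\kappa}$, which tends to zero. We require

$$\|\alpha_{M+j}-\Gamma_j(v)\|_\infty\le C\tau\ \ (j<J),\qquad\inf_S\alpha_{M+J}\ge2\sqrt{\log(1/\delta)}.\tag{20}$$

The first $M+J$ components then give type $j$ the weight $W_j+r_M\{v_j+O(\tau+\delta^2)\}=\pi_j+O(\delta)$, and leave a remainder of at most $\delta^2$. So the conditions on the weights in (11) hold.

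By (19), $\|\Gamma_j(v)\|_\beta\le C$. Extend $\Gamma_j(v)$ to a compactly supported $C^\beta$ function, and smoothly cut off its frequencies above $\tau^{-1/\beta}$. The result is within $C\tau$ of $\Gamma_j(v)$ uniformly on $S$, and has $W^{\kappa,2}$ norm at most $C\tau^{-(\kappa-\beta)/\beta}$.

Apply (10) to these functions, and to a constant function for the last field. Since $2(\kappa-\beta)/\beta\ge d/\nu$, the event (20) has conditional probability at least

$$\exp\{-C\tau^{-2(\kappa-\beta)/\beta}-C\log(1/\delta)\}.$$

The condition on the $M+J$ atoms has probability at least $e^{-m\lambda}$. Altogether,

$$\phi(C\delta)\le m\lambda+C\,\delta^{-2(1-bd/\kappa)(\kappa-\beta)/\beta}.$$

The first term is $\delta^{-d/\kappa}$ times a power of $\log(1/\delta)$. As $b\uparrow1/2$ and $\beta\uparrow\nu$, the exponent of $1/\delta$ in the second tends to $(\nu/\kappa)(d/\nu)=d/\kappa$. This proves Theorem 4(a). ∎
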